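# Superresolution and Finite Element Error Estimates for Source Identification by Pointwise Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what an elliptic optimal control problem with pointwise tracking and control bounds identifies when its targets are measured values of a state. The unknown source equals the upper bound on an inclusion and the lower bound elsewhere. In dimension $d\in\{2,3\}$, $N$ sensors are spread evenly over a subdomain containing the inclusion. We prove that the bounds alone resolve the inclusion far below the sensor spacing. Every admissible control matching exact data has an interior $L^1$ error of order $N^{-s/d}$ for a $C^s$ interface, $s\ge2$, and of order $\exp(-cN^{1/d})$ for an analytic one. The first rate is sharp up to a logarithmic factor.

We then consider linear finite elements on quasi-uniform meshes, with nonnegative bounds, noise at most $h^2$, and control cost at most $h^3$. For an analytic interface, $\mathcal O(|\ln h|^d)$ sensors give the error $\mathcal O(h|\ln h|)$. This also holds for global minimizers when a reaction coefficient is identified under a nonnegative, nonzero load. For a source with a $C^\infty$ interface and sensor spacing $h^\theta$ with any $\theta\in(0,1)$, post processing locates the interface up to $\mathcal O(h^{2-\varepsilon})$.

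**Key words.** Pointwise tracking, control constraints, source identification, superresolution, finite elements, error estimates

**AMS subject classification.** 35R30, 49M25, 65N15, 65N21, 65N30

## 1 Introduction

This article analyzes how accurately a source is identified by the following optimal control problem:
$$\text{Minimize }\ \frac1{2N}\sum_{i=1}^N(u(x_i)-\xi_i)^2+\frac\alpha2\|q\|_{L^2(\Omega)}^2\tag{1.1a}$$
subject to
$$-\Delta u=q\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,\qquad a\le q\le b\ \text{ a.e. in }\Omega.\tag{1.1b}$$
The domain $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a convex polygon or polyhedron, $\alpha\ge0$, and $0\le a<b$. The numbers $\xi_i$ are measurements, with noise level $\delta$, of the state generated by
$$q^\dagger=a+(b-a)\mathbf 1_D .$$
The inclusion $D$ is unknown. The sensors $x_i$ have spacing $H\sim N^{-1/d}$ in a subdomain containing $\bar D$ and need not be related to the mesh or to the interface $\Gamma=\partial D$.

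Identification from point measurements is the motivation which Behringer, Meidner, and Vexler [3] give for this problem. Their estimates, like those in [1, 2, 4, 14], compare the discrete and the continuous optimal control for fixed sensors and fixed $\alpha>0$. They do not say how close either control is to $q^\dagger$, or how many sensors a given mesh calls for. We answer these questions. Table 1 lists the rates for exact data.

**Table 1.** Interior $L^1$ error for exact data and $\alpha=0$, before discretization.

| Interface | Sensors | Upper bound | Lower bound |
|---|---|---|---|
| $C^s$, $s\ge2$ | evenly spread | $N^{-s/d}$ | $N^{-s/d}(\ln N)^{-s}$ for (1.1) |
| $C^s$, $s\ge2$, known up to $N^{-1/(d-1)}$ | graded | $N^{-s/(d-1)}$ | $N^{-s/(d-1)}$ for any method |
| analytic | evenly spread | $\exp(-cN^{1/d})$ | – |

Problem (1.1) is convex, has no perimeter term, and does not use $s$. The rates come from the control bounds. Without them the method is linear, and its worst-case error is at least $c/N$ even for balls (Remark 8.4).

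For linear finite elements on quasi-uniform meshes of size $h$, we prove the following.

- *Variational and cellwise constant discretization.* Every discrete solution has an interior $L^1$ error of order
$$h|\ln h|+\delta^{1/2}+\alpha^{1/3}+H^s .$$
For analytic $\Gamma$, the last term becomes $\exp(-c/H)$, see Theorem 6.2. If $\delta\le h^2$ and $\alpha\le h^3$, then $\mathcal O(|\ln h|^d)$ measurements determine a control with about $h^{-d}$ unknowns up to $\mathcal O(h|\ln h|)$.
- *Identification of a coefficient.* The analytic result also holds for global minimizers when the state equation is $-\Delta u+qu=f_0$ with a bounded load $f_0\ge0$, $f_0\ne0$, see Theorem 6.3. No source condition or second order condition is assumed.
- *Post processing.* Let $\Gamma$ be $C^\infty$, $\delta\le h^2$, $\alpha\le h^3$, and $H\le h^\theta$ with any $\theta\in(0,1)$. Smoothing and thresholding the discrete source locates $\Gamma$ up to $\mathcal O(h^{2-\varepsilon})$ for any $\varepsilon\in(0,1)$, see Theorem 7.3.

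These estimates hold in both dimensions. They concern the distance to $q^\dagger$ and do not address the question in [3] on second order approximation of the optimal control for $d=3$.

The closest work on scattered measurements is [5]. It treats unconstrained Tikhonov regularization with random noise and gives rates for the state and for the source in a dual norm. In [7], box constraints are combined with a weighted sparsity term. Higher order recovery of interfaces from cell averages is achieved in [6] by fitting nonlinear families of shapes.

Our starting point is a known principle from the Markov moment problem [8, 11], see also [12, 15]. A characteristic function is stably determined among all functions with values in $[0,1]$ if a linear combination of the measurement functionals changes sign exactly at its interface. To our knowledge, no approximate version with rates as in Table 1 is available for point measurements of an elliptic state.

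Here the linear combinations are sums of Green's functions with prescribed poles. As observed in [3, Lemma 6.1], each pole dictates the sign of such a sum in its neighborhood. We must therefore reproduce $\Gamma$ to high order as a zero set while keeping the weights nonnegative in $D$ and nonpositive outside. This construction is the main step. It uses Whitney's extension [17], the duality argument for positive quadrature from [13], and repeated mollification as in [10, Section 1.4].

Sections 2 and 3 set up the continuous and discrete problems. Section 4 constructs a potential with the required sign, and Section 5 approximates it by sums of Green's functions. The error estimates follow in Sections 6 and 7, and the lower bounds in Section 8.

## 2 Continuous Problem

Let $Q_{\rm ad}=\{q\in L^2(\Omega): a\le q\le b\}$, and let $Sq$ be the solution of the state equation. We have $Sq(x)=\int_\Omega G(x,y)q(y)\,dy$ with the Green's function $G$. Fix open sets $\Omega_0\Subset\Omega_1\Subset\Omega$ and denote the fundamental solution by $\Phi$. The maximum principle and interior estimates, applied to the harmonic function $G-\Phi$, give
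$$|G(x,y)-\Phi(|x-y|)|\le C,\qquad|\nabla_y^jG(x,y)|\le C_j|x-y|^{2-d-j}\quad(j\ge1)\tag{2.1}$$
for $x\in\Omega$ and $y\in\Omega_1$. We write $\|v\|_N^2=\frac1N\sum_iv(x_i)^2$ and suppose throughout that
$$\|Sq^\dagger-\xi\|_N\le\delta.\tag{2.2}$$

**Assumption 1.** The sensors lie in $\Omega_0$, every closed ball of radius $H$ in $\Omega_0$ contains a sensor, and $N\le\kappa H^{-d}$.

**Assumption 2.** For some $s\ge2$ and $L>0$, we have $D=\{\varphi>0\}$, $\emptyset\neq D\subset\Omega_0$, and
$$\|\varphi\|_{C^s(\mathbb R^d)}\le L,\qquad|\varphi|+|\nabla\varphi|\ge1,\qquad\operatorname{dist}(D,\partial\Omega_0)\ge1/L .$$

Here $C^s$ means $C^{k,s-k}$ with $k=\lceil s\rceil-1$. The class of these sets is denoted by $\mathcal D^s_L$. The *analytic case* is the one in which $\Gamma$ is in addition real analytic. Constants $c,C>0$ may depend on the domains, on $a,b,s,L,\kappa$, and on the mesh regularity. In the analytic case they may also depend on $D$. They are independent of $h,H,N,\alpha,\delta$, and of the sensor positions.

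Set $t(x)=\operatorname{dist}(x,\Gamma)$, and let $\chi=1$ in $D$ and $\chi=-1$ outside $D$. Since $\Gamma$ is uniformly $C^{1,1}$, normal coordinates exist on a tube $T=\{t<t_0\}$ with a fixed $t_0\le1/(2L)$. Moreover,
$$|\{t\le\tau\}\cap B_R(x)|\le C\tau R^{d-1}\qquad\text{for all }x\text{ and all }\tau,R>0.\tag{2.3}$$
For weights $\lambda_i\in\mathbb R$, we write
$$z_\lambda=\sum_i\lambda_iG(\cdot,x_i).$$

**Lemma 2.1.** *Let $q\in Q_{\rm ad}$ and $e=q-q^\dagger$. Then*
$$\|e\|_{L^1(\Omega_1)}^2\le C\int_{\Omega_1}t\,|e|\qquad\text{and}\qquad\int_\Omega\chi z_\lambda|e|=-\sum_i\lambda_i\,Se(x_i).$$

*Proof.* By (2.3) and $|e|\le b-a$, we have $\|e\|_{L^1(\Omega_1)}\le C\tau+\tau^{-1}\int_{\Omega_1}t|e|$ for every $\tau>0$. Minimizing over $\tau$ gives the inequality. The control bounds imply $e=-\chi|e|$, so the identity follows from the symmetry of $G$. ∎

## 3 Discrete Problem

Let $\{\mathcal T_h\}$ be a shape regular and quasi-uniform family of triangulations. Let $V_h\subset H^1_0(\Omega)$ be the space of continuous linear finite elements, and define $S_hq\in V_h$ by $(\nabla S_hq,\nabla v_h)=(q,v_h)$ for all $v_h\in V_h$. The discrete problem is
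$$\text{Minimize }\ \tfrac12\|S_hq_h-\xi\|_N^2+\tfrac\alpha2\|q_h\|_{L^2(\Omega)}^2\quad\text{over }q_h\in Q_{h,\rm ad}.\tag{3.1}$$
For variational discretization, $Q_{h,\rm ad}=Q_{\rm ad}$, and we put $p_h=q^\dagger$. For cellwise constant discretization, $Q_{h,\rm ad}$ consists of the cellwise constant elements of $Q_{\rm ad}$, and we put $p_h=\pi_hq^\dagger$, where $\pi_h$ takes cell averages. In both cases $p_h\in Q_{h,\rm ad}$.

Solutions exist by weak compactness. They need not be unique for $\alpha=0$, and $\bar q_h$ denotes any one of them. We always assume $h\le h_0$ with a sufficiently small $h_0$.

**Proposition 3.1** ([3, Lemmas 3.1 and 4.4]). *For $f\in L^\infty(\Omega)$,*
$$\|S_hf\|_{L^\infty(\Omega)}\le C\|f\|_{L^2(\Omega)},\qquad\|Sf-S_hf\|_{L^\infty(\Omega_0)}\le Ch^2|\ln h|^2\|f\|_{L^\infty(\Omega)}.$$

**Lemma 3.2.** *For $\psi\in W^{1,\infty}(\Omega_0)$,*
$$\|S(\psi(p_h-q^\dagger))\|_{L^\infty(\Omega)}\le Ch^2|\ln h|\,\|\psi\|_{W^{1,\infty}(\Omega_0)}.$$

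*Proof.* The function $p_h-q^\dagger$ is bounded, has mean zero on every cell, and vanishes on cells which do not meet $\Gamma$. On the remaining cells we apply the Poincaré inequality in $L^1$ to $\psi G(x,\cdot)$. With (2.1), this gives
$$|S(\psi(p_h-q^\dagger))(x)|\le Ch\|\psi\|_{W^{1,\infty}(\Omega_0)}\int_{\{t\le h\}}|x-y|^{1-d}\,dy.$$
The ball $B_h(x)$ contributes at most $Ch$ to the integral. By (2.3), so does each of the $\mathcal O(|\ln h|)$ dyadic shells around it. ∎

**Lemma 3.3.** *With $w=\|\bar q_h-q^\dagger\|_{L^1(\Omega_1)}$, we have*
$$\|S\bar q_h-Sq^\dagger\|_N\le C\bigl(h^2|\ln h|^2+\delta+(\alpha w)^{1/2}\bigr).$$

*Proof.* We have $\|p_h\|_{L^2}\le\|q^\dagger\|_{L^2}$, and $\bar q_h\ge q^\dagger=a\ge0$ outside $D$. Hence
$$\|p_h\|_{L^2}^2-\|\bar q_h\|_{L^2}^2\le\int_D(b^2-\bar q_h^2)\le2bw.$$
Comparing the costs of $\bar q_h$ and $p_h$ yields
$$\|S_h\bar q_h-\xi\|_N^2\le\|S_hp_h-\xi\|_N^2+2\alpha bw.$$
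Now use Proposition 3.1 on both sides, Lemma 3.2 with $\psi=1$, and (2.2). ∎

## 4 An Auxiliary Potential with Prescribed Sign

We construct a function which has the sign $\chi$, is superharmonic in $D$, and is subharmonic outside. Its Laplacian has to vanish to high order on $\Gamma$. The width $t_0$ of the tube $T$ will be reduced finitely many times.

**Lemma 4.1.** *For $\psi\in C^s(\mathbb R^d)$ there is $v\in W^{2,\infty}(T)$ with $v=\psi$ and $\nabla v=\nabla\psi$ on $\Gamma$, and*
$$\|v\|_{W^{2,\infty}(T)}\le C\|\psi\|_{C^s},\qquad|\Delta v|\le C\|\psi\|_{C^s}\,t^{s-2}\ \text{ a.e. in }T.$$

*Proof.* For $s=2$ take $v=\psi$. Let $s>2$, $k=\lceil s\rceil-1$, and $\|\psi\|_{C^s}=1$. We use twice that a harmonic polynomial is zero if it vanishes with its gradient on a hyperplane. This is seen by considering the lowest power of the normal variable.

For $p\in\Gamma$, let $J_p$ denote the Taylor polynomial of degree $k$ at $p$. Consider the map $R\mapsto\Delta J_p(\varphi^2R)$ on the polynomials of degree at most $k-2$. It is block triangular with respect to homogeneity in $x-p$. Its diagonal blocks are $R\mapsto\Delta(l^2R)$ with $l=\nabla\varphi(p)\cdot(x-p)$, and these are injective. Since $1\le|\nabla\varphi(p)|\le C$, the inverse is bounded uniformly in $p$.

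Thus there is $R_p$ with bounded coefficients such that $P_p=J_p(\psi-\varphi^2R_p)$ is harmonic. As $\varphi^2R_p$ vanishes with its gradient on $\Gamma$, Taylor's theorem gives
$$|\nabla^j(\psi-P_p)(x)|\le C|x-p|^{s-j}\qquad(x\in\Gamma,\ j=0,1).\tag{4.1}$$

Let $\Pi$ be the tangent plane at $p$. By scaling and equivalence of norms, harmonic polynomials $P$ of degree at most $k$ satisfy
$$\sup_{B_r(p)}|P|\le C\sup_{\Pi\cap B_r(p)}(|P|+r|\nabla P|).$$
Every point of $\Pi\cap B_r(p)$ is within $Cr^2$ of $\Gamma$. Replacing $\Pi\cap B_r(p)$ by $\Gamma\cap B_{2r}(p)$ therefore costs $Cr\sup_{B_r(p)}|P|$, which can be absorbed for small $r$. With (4.1), we obtain for $p,p'\in\Gamma$, $|p-p'|\le r$, and small $r$ that
$$\sup_{B_r(p)}|\nabla^j(P_p-P_{p'})|\le Cr^{s-j}\qquad(j=0,1,2).\tag{4.2}$$

Take a Whitney partition of unity $\{\theta_Q\}$ on $\mathbb R^d\setminus\Gamma$, see [17, Chapter VI]. The supports have bounded overlap and diameters comparable to $t$, and $|\nabla^j\theta_Q|\le Ct^{-j}$. Choose $p_Q\in\Gamma$ nearest to $Q$. Set $v=\sum_Q\theta_QP_{p_Q}$ in $T\setminus\Gamma$ and $v=\psi$ on $\Gamma$.

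If $p\in\Gamma$ is nearest to $x$, then $v-P_p=\sum_Q\theta_Q(P_{p_Q}-P_p)$ and (4.2) give
$$|\nabla^j(v-P_p)(x)|\le Ct(x)^{s-j}\qquad(j=0,1,2).$$
Hence $\nabla^2v$ is bounded and $|\Delta v|\le Ct^{s-2}$ off $\Gamma$. Also, $v$ and $\nabla v$ attain the values $\psi$ and $\nabla\psi$ from both sides of $\Gamma$. This proves the lemma. ∎

Fix $x_0\in D$ with $t(x_0)\ge2t_0$, and define
$$g=1\ \text{ in }D,\qquad g=G(\cdot,x_0)\ \text{ in }\Omega\setminus D.$$
This function is bounded, positive, and harmonic in $\Omega\setminus\Gamma$. It vanishes on $\partial\Omega$, satisfies $g\ge c$ in $\Omega_1$, and has bounded derivatives in $T\setminus\Gamma$.

**Lemma 4.2.** *(i) There are an open set $U$ with $\{t<c\}\subset U\Subset T$ and a function $f$ vanishing outside $U$ such that*
$$c\,t^{s-2}\le\chi f\le C\,t^{s-2}\quad\text{in }U,\tag{4.3}$$
*and such that $z=Sf$ satisfies*
$$0\le\chi z\le Cg\ \text{ in }\Omega,\qquad|z|\ge c\,t\ \text{ in }\Omega_1.\tag{4.4}$$
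*Let $U^+=U\cap D$ and $U^-=U\setminus\bar D$. There are $c_0,r_0>0$ such that, for $x\in U^\pm$ and $r\le r_0$,*
$$U^\pm\cap B_r(x)\ \text{ contains a closed ball of radius }c_0r\text{ on which }t\ge c_0(t(x)+r).\tag{4.5}$$

*(ii) In the analytic case, there is a bounded $f$ with compact support in $T\setminus\Gamma$ and $\chi f\ge0$ such that $z=Sf$ satisfies (4.4).*

*Proof.* (i) Apply Lemma 4.1 to $\psi=\varphi$. For small $t_0$, the resulting $v$ has the sign $\chi$, and $\eta=\chi v/g$ satisfies
$$ct\le\eta\le Ct,\qquad c\le\nabla t\cdot\nabla\eta\le|\nabla\eta|\le C\qquad\text{in }T\setminus\Gamma.$$
For small $\tau>0$, put
$$U=\{x\in T:\eta<\tau\},\qquad F(\eta)=\int_0^\eta\bigl(1-(\sigma/\tau)^{s-1}\bigr)\,d\sigma.$$
Define $z=\chi gF(\eta)$ in $U$ and $z=\chi gF(\tau)$ elsewhere. Since $F'(0)=1$ and $F'(\tau)=0$, this function is $C^1$ across $\Gamma$ and across $\partial U$. It vanishes on $\partial\Omega$, so $z=Sf$ with $f=-\Delta z$. The bounds $\eta/2\le F(\eta)\le\eta$ on $[0,\tau]$ give (4.4).

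As $g$ is harmonic, $f=0$ outside $U$, and
$$\chi f=-gF''(\eta)|\nabla\eta|^2-F'(\eta)\,\chi\Delta v\qquad\text{in }U\setminus\Gamma.\tag{4.6}$$
The first term is comparable to $\tau^{1-s}t^{s-2}$. The second is bounded in modulus by $Ct^{s-2}$ with $C$ independent of $\tau$. Fixing $\tau$ small gives (4.3).

For (4.5), move $x$ by $r/2$ along the normal line towards the level $\eta=\tau/2$. The new point satisfies $cr\le\eta\le\tau-cr$, and a small ball around it has the stated properties.

(ii) The Cauchy–Kovalevskaya theorem provides a harmonic $v$ near $\Gamma$ with $v=0$ and inner normal derivative $1$ on $\Gamma$. Repeat the construction with $F(0)=0$ and $F'(\eta)=\min\{1,2-2\eta/\tau\}$. By (4.6), $\chi f$ is nonnegative and supported in $\{\tau/2\le\eta\le\tau\}$. ∎

## 5 Approximation by Sums of Green's Functions

We now replace $f$ by point masses at the sensors without changing its sign. The error is unbounded at these sensors, but Lemma 2.1 only requires a one-sided estimate.

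### 5.1 Interfaces of Finite Smoothness

To include graded sensors, let $\gamma\in\{0,\frac34\}$ and $\rho(x)=H^{1-\gamma}(H+t(x))^\gamma$. We use the condition
$$\text{every closed ball }\bar B_{\rho(x)}(x)\subset\Omega_0\text{ contains a sensor.}\tag{5.1}$$
For $\gamma=0$ it is part of Assumption 1.

**Proposition 5.1.** *Let $z$ and $U$ be as in Lemma 4.2(i), and let (5.1) hold with $H$ sufficiently small. Let $\tilde f$ vanish outside $U$ and satisfy (4.3), possibly with other constants. Then there are weights with $\sum_i|\lambda_i|\le C$ such that*
$$\chi(z_\lambda-S\tilde f)\ge-CH^{1/2}|z|-CH^s\mathbf 1_{\Omega_0}\qquad\text{a.e. in }\Omega.\tag{5.2}$$
*If $\gamma=0$, then also $|\lambda_i|\le CH^d$.*

*Proof.* We treat $U^+$ and $U^-$ separately and add the results. Fix an integer $m\ge4(s+1)$.

*Step 1: Localization.* For a large constant $K$, let $r(x)=(KH)^{1-\gamma}(KH+t(x))^\gamma$. This function has Lipschitz constant at most $3/4$, and
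$$K^{1/4}\rho\le r\le K\rho,\qquad r\le KH+t.$$
For fixed $K$, it tends to zero uniformly on $\Omega$ as $H\to0$. By Besicovitch's theorem, finitely many balls $B_j$ with centers $\hat x_j\in U^\pm$ and radii $r_j=r(\hat x_j)$ cover $U^\pm$ with bounded overlap. On $B_j$ we have $r_j/4\le r\le2r_j$. Set
$$\mu_j=\frac{\mathbf 1_{B_j\cap U^\pm}}{\sum_l\mathbf 1_{B_l}}\,|\tilde f|,\qquad M_j=(t(\hat x_j)+r_j)^{s-2}.$$
Then $\mu_j\le CM_j$. By (4.5), $\mu_j\ge cM_j$ on a ball $B_j'\subset B_j$ of radius $c_0r_j$. These constants do not depend on $K$.

Fix $M$ with $c_0M\ge(1+M)^{3/4}$. Since $\rho\le H+t$, we have $\rho\le(1+M)^\gamma\rho(x)$ on $B_{M\rho(x)}(x)$. Hence (4.5) and (5.1) assign to every $x\in U^\pm$ a sensor $x_i\in U^\pm$ with $|x-x_i|\le M\rho(x)$ and $t(x_i)\ge\rho(x)$. Let $X_j$ be the set of sensors assigned to the points $x\in B_j\cap U^\pm$. For these,
$$|x-x_i|\le2MK^{-1/4}r_j,\qquad t(x_i)\ge r_j/(4K).\tag{5.3}$$
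In particular, $X_j\subset2B_j$ for large $K$.

*Step 2: Positive quadrature.* Let $P$ be a polynomial of degree at most $m$ with $\sup_{2B_j}|P|=1$ and $P\ge0$ on $X_j$. Since $|\nabla P|\le C/r_j$ on $2B_j$, (5.3) gives $P\ge-CK^{-1/4}$ on $B_j\cap U^\pm$. Equivalence of norms gives $\int_{B_j'}|P|\ge cr_j^d$. Therefore
$$\int P\mu_j=\int|P|\mu_j-2\int P_-\mu_j\ge(c-CK^{-1/4})M_jr_j^d .$$
We fix $K$ so that the right-hand side is nonnegative. By Farkas' lemma, there are $\lambda_{ij}\ge0$ with
$$\sum_{x_i\in X_j}\lambda_{ij}P(x_i)=\int P\mu_j\qquad\text{for all }P\text{ of degree at most }m.\tag{5.4}$$
In particular, $\sum_i\lambda_{ij}\le CM_jr_j^d$.

Put $\lambda_i=\pm\sum_j\lambda_{ij}$ for the sensors used in $U^\pm$, and $\lambda_i=0$ for all others. Then $\sum_i|\lambda_i|=\|\tilde f\|_{L^1}$. For $\gamma=0$, all radii equal $KH$ and the balls $2B_j$ have bounded overlap, so $|\lambda_i|\le CH^d$.

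*Step 3: Local errors.* The function $z_\lambda-S\tilde f$ is the sum of the terms $\pm\zeta_j$, where
$$\zeta_j(x)=\sum_{x_i\in X_j}\lambda_{ij}G(x,x_i)-\int G(x,y)\mu_j(y)\,dy .$$
We claim that
$$\pm\chi(x)\zeta_j(x)\ge-CM_jr_j^2\Bigl(1+\frac{|x-\hat x_j|}{r_j}\Bigr)^{1-d-m}.\tag{5.5}$$
For $x\notin4B_j$, subtract from $G(x,\cdot)$ its Taylor polynomial of degree $m$ at $\hat x_j$. Then (5.4) and (2.1) give the corresponding bound for $|\zeta_j(x)|$.

For $x\in4B_j$, subtract the constant $\Phi(r_j)$ instead. By (2.1),
$$-Cr_j^{2-d}\le G(x,y)-\Phi(r_j)\le Cr_j^{3-d}|x-y|^{-1}\qquad(y\in2B_j).$$
The integral in $\zeta_j$ is now bounded in modulus by $CM_jr_j^2$. Since $\lambda_{ij}\ge0$, the sum is at least $-CM_jr_j^2$. This proves (5.5) when $x$ is on the same side of $\Gamma$ as $X_j$. On the other side, (5.3) gives $|x-x_i|\ge cr_j$, so the sum is also at most $CM_jr_j^2$. Thus (5.5) holds in all cases.

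*Step 4: Summation.* By bounded overlap, the moduli of the right-hand sides of (5.5) add up to at most
$$C\int_{\mathbb R^d}(H+t(y))^{s-2}\,r(y)^{2-d}\Bigl(1+\frac{|x-y|}{r(y)}\Bigr)^{1-d-m}dy .$$
Let $R=1+|x-y|/r(x)$. Then $KH+t(y)\le R\,(KH+t(x))$, and hence $r(y)\le R^\gamma r(x)$. Together with $r(x)\le r(y)+|x-y|$, this shows
$$1+\frac{|x-y|}{r(y)}\ge\max\Bigl\{R^{1/4},\frac{r(x)}{r(y)}\Bigr\}.$$
The integrand is thus at most $C(H+t(x))^{s-2}r(x)^{2-d}R^{s-2-(m+1)/4}$. The exponent of $R$ is less than $-3$, so
$$\chi(z_\lambda-S\tilde f)\ge-Cr^2(H+t)^{s-2}.$$

Where $t\le H$, the right-hand side is at least $-CH^s$. Where $t>H$, it is at least $-CH^{1/2}t$. By (4.4), this proves (5.2) in $\Omega_1$. In $\Omega\setminus\bar\Omega_0$, both sides of (5.2) are harmonic and vanish on $\partial\Omega$. The maximum principle completes the proof. ∎

### 5.2 Analytic Interfaces

**Proposition 5.2.** *In the analytic case, let $z$ be as in Lemma 4.2(ii), and let Assumption 1 hold with $H$ sufficiently small. Then there are weights with $|\lambda_i|\le CH^d$ and*
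$$\chi z_\lambda\ge c|z|-C\exp(-c/H)\mathbf 1_{\Omega_0}\qquad\text{a.e. in }\Omega.$$

*Proof.* *Step 1: Positive quadrature.* Regard a fixed cube containing $\bar\Omega$ as a torus, and divide it into equal cubes $Q$ with side length between $3H$ and $4H$. Choose one node in the interior of each $Q$, taking a sensor whenever $Q\subset\Omega_0$.

Let $P$ be a real trigonometric polynomial of degree at most $n$ in each variable. The scaled embedding $W^{d,1}(Q)\subset L^\infty(Q)$ and Bernstein's inequality in $L^1$ give
$$\sum_Q|Q|\operatorname{osc}_QP\le C\sum_{j=1}^{d+1}H^j\|\nabla^jP\|_{L^1}\le\tfrac12\|P\|_{L^1},$$
provided that $n=\lfloor c_1/H\rfloor$ with a small $c_1$. If $P\ge0$ at all nodes, it follows that $\int P_-\le\frac12\|P\|_{L^1}$, and hence $\int P\ge0$. Farkas' lemma yields weights $\omega_i\ge0$ which integrate all trigonometric polynomials of this degree exactly. Testing with the Fejér kernel centered at a node shows $\omega_i\le Cn^{-d}\le CH^d$.

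*Step 2: Smoothing.* Fix $r_1\in(0,t_0)$ such that the support of $f$ has distance greater than $4r_1$ from $\Gamma\cup\partial\Omega_0$. Let $f_k$ result from convolving $f$ a total of $k$ times with a standard nonnegative radial mollifier of radius $r_1/k$. Then $\chi f_k\ge0$. Putting each derivative on a different factor gives
$$\|\partial_l^jf_k\|_{L^\infty}\le C(Ck)^j\qquad(0\le j\le k,\ 1\le l\le d).$$

Let $t(x)\le r_1$. Then $G(x,\cdot)$ is harmonic and uniformly bounded within distance $2r_1$ of the support of $f$. The mean value property gives $Sf_k(x)=z(x)$. By the Cauchy estimates for harmonic functions and Leibniz' rule, the function $\Psi=f_kG(x,\cdot)$ satisfies $\|\partial_l^k\Psi\|_{L^\infty}\le(Ck)^k$. Its Fourier coefficients therefore obey $|\hat\Psi(\nu)|\le(C_1k/|\nu|_\infty)^k$. With $k=\lfloor n/(2C_1)\rfloor$, we obtain
$$\sum_{|\nu|_\infty>n}|\hat\Psi(\nu)|\le Cn^d2^{-k}\le C\exp(-c/H).$$

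*Step 3: The sign.* For small $H$, all nodes in the support of $f_k$ are sensors. Put $\lambda_i=\omega_if_k(x_i)$ at these nodes and $\lambda_i=0$ at all other sensors. The quadrature error for $\Psi$ is bounded by a multiple of its Fourier tail. Hence
$$|z_\lambda-z|\le C\exp(-c/H)\qquad\text{on }\{t\le r_1\}.$$
This proves the assertion on that set, and it gives $\chi z_\lambda\ge cg$ on $\{t=r_1\}$.

Since $\chi(x_i)\lambda_i\ge0$, the function $\chi z_\lambda-cg$ is superharmonic in $\Omega\cap\{t>r_1\}$. It vanishes on $\partial\Omega$ and is therefore nonnegative. The bound $|z|\le Cg$ finishes the proof. ∎

## 6 Error Analysis for the Identification Problem

We write $\beta=H^s$ in general, and $\beta=\exp(-c/H)$ in the analytic case.

### 6.1 Stability

**Theorem 6.1.** *Under Assumptions 1 and 2, every $q\in Q_{\rm ad}$ satisfies*
$$\|q-q^\dagger\|_{L^1(\Omega_1)}\le C\bigl(\|Sq-Sq^\dagger\|_N^{1/2}+\beta\bigr).\tag{6.1}$$
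*If Assumption 1 is replaced by (5.1) with $\gamma=\frac34$, then (6.1) holds with $\beta=H^s$ and with the maximum over the sensors in place of $\|\cdot\|_N$.*

*Proof.* The left-hand side is bounded, so we may assume that $H$ is small. Let $e=q-q^\dagger$, $w=\|e\|_{L^1(\Omega_1)}$, and $W=\int_\Omega|z||e|$. Let $E$ be the relevant norm of $Se$ at the sensors. Proposition 5.1 with $\tilde f=f$, or Proposition 5.2, provides weights with
$$\chi z_\lambda\ge c|z|-C\beta\mathbf 1_{\Omega_0}.$$
They satisfy $|\sum_i\lambda_iSe(x_i)|\le CE$. Under Assumption 1 this follows from $|\lambda_i|\le CH^d\le C/N$, and in the graded case from $\sum_i|\lambda_i|\le C$.

Lemma 2.1 and (4.4) now give $W\le C(E+\beta w)$ and $w^2\le CW$. By Young's inequality,
$$w^2+W\le C(E+\beta^2).\tag{6.2}$$
∎

### 6.2 Variational and Cellwise Constant Discretization

**Theorem 6.2.** *Let Assumptions 1 and 2 hold, and let $\alpha\ge0$. For both control discretizations, every solution of (3.1) satisfies*
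$$\|\bar q_h-q^\dagger\|_{L^1(\Omega_1)}+\|S\bar q_h-Sq^\dagger\|_N^{1/2}\le C\bigl(h|\ln h|+\delta^{1/2}+\alpha^{1/3}+\beta\bigr).\tag{6.3}$$

*Proof.* Let $w=\|\bar q_h-q^\dagger\|_{L^1(\Omega_1)}$ and $E=\|S\bar q_h-Sq^\dagger\|_N$. Lemma 3.3 and Young's inequality give, for any $\epsilon>0$,
$$E\le C(h^2|\ln h|^2+\delta)+C_\epsilon\alpha^{2/3}+\epsilon w^2 .$$
By Theorem 6.1, $w^2\le C(E+\beta^2)$. Choosing $\epsilon$ small and absorbing the term with $E$ proves the assertion. ∎

In the analytic case, a spacing $H=c/|\ln h|$ gives $\beta\le h$. Thus $\mathcal O(|\ln h|^d)$ sensors suffice. No sign property of the discrete Green's function enters the proof, which is why it applies equally for $d=2$ and $d=3$.

### 6.3 Identification of a Reaction Coefficient

Let $0\le f_0\in L^\infty(\Omega)$, $f_0\ne0$. For $q\in Q_{\rm ad}$, let $u(q)\in H^1_0(\Omega)$ solve $-\Delta u+qu=f_0$, and let $u_h(q)\in V_h$ be its Galerkin approximation. In (2.2) and (3.1), we replace $Sq$ and $S_hq$ by $u(q)$ and $u_h(q)$. The resulting problem need not be convex.

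**Theorem 6.3.** *Let Assumptions 1 and 2 hold, and let $\Gamma$ be analytic. With $u(\cdot)$ in place of $S$ and $\beta=\exp(-c/H)$, estimate (6.1) holds for all $q\in Q_{\rm ad}$, and (6.3) holds for every global discrete minimizer. The constants also depend on $f_0$.*

*Proof.* Let $A=-\Delta+q^\dagger$, with Green's function $0<G_A\le G$. Its coefficient is constant on each side of $\Gamma$. We first transfer Lemma 4.2(ii) and Proposition 5.2 to $A$.

Solve the Cauchy problem for $Av=0$ on each side with the same data as before. Take $g(y)=\exp(\sqrt b\,y_1)$ in $D$. Outside $D$, let $g$ be the Green's function of $-\Delta+a$ with pole $x_0$. Then $Ag=0$ off $\Gamma$. The same definition of $z$ gives (4.4), and $f=Az$ satisfies $\chi f=-gF''(\eta)|\nabla\eta|^2\ge0$ in $U$ and $f=0$ elsewhere.

The proof of Proposition 5.2 used three properties of harmonic functions. Each has a counterpart for solutions of $\Delta\psi=\sigma\psi$ with $\sigma\in\{a,b\}$.

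- The maximum principle holds because $\sigma\ge0$.
- The Cauchy estimates hold because $\psi(y)\cos(\sqrt\sigma\,y_{d+1})$ is harmonic in $d+1$ variables.
- Convolution with a radial probability density multiplies $\psi$ by a number $\mu\ge1$ which depends only on $\sigma$ and the density. We divide $f_k$ on each side of $\Gamma$ by this number.

Hence Proposition 5.2 holds for $z_\lambda=\sum_i\lambda_iG_A(\cdot,x_i)$.

For $e=q-q^\dagger$ we have $A(u(q)-u(q^\dagger))=-u(q)e$, so
$$\sum_i\lambda_i\bigl(u(q)-u(q^\dagger)\bigr)(x_i)=\int_\Omega\chi z_\lambda\,u(q)\,|e| .$$
By comparison, $0\le u(q)\le C$ in $\Omega$ and $u(q)\ge u(b)\ge c$ in $\Omega_1$. The proof of Theorem 6.1, with $W=\int_\Omega|z|\,u(q)\,|e|$, gives (6.1).

It remains to replace the two approximation estimates used in Lemma 3.3. First,
$$u(q)-u_h(q)=(S-S_h)(f_0-qu(q))+S_h\bigl(q(u_h(q)-u(q))\bigr).$$
The standard bound $\|u(q)-u_h(q)\|_{L^2}\le Ch^2$ is uniform in $q\in Q_{\rm ad}$. Proposition 3.1 therefore yields $\|u(q)-u_h(q)\|_N\le Ch^2|\ln h|^2$.

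Second, let $v_0=-S(u(q^\dagger)(p_h-q^\dagger))$. Then
$$u(p_h)-u(q^\dagger)=v_0-(-\Delta+p_h)^{-1}(p_hv_0).$$
Since $u(q^\dagger)\in W^{1,\infty}(\Omega_0)$, Lemma 3.2 bounds this difference uniformly by $Ch^2|\ln h|$. Lemma 3.3 used only these two estimates and a comparison of costs. It therefore holds for global minimizers, and (6.3) follows as before. ∎

## 7 Improved Error Analysis with Post Processing

We return to the source problem. Smooth averages of the control are determined without the square root which appears in (6.1).

**Lemma 7.1.** *Under Assumptions 1 and 2, let $q\in Q_{\rm ad}$, and let $\psi\in C^s(\mathbb R^d)$ have its support in $\Omega_1$. Then*
$$|(\psi,q-q^\dagger)|\le C\|\psi\|_{C^s}\bigl(\|Sq-Sq^\dagger\|_N+H^{2s}\bigr).$$

*Proof.* We may assume that $\|\psi\|_{C^s}=1$ and that $H$ is small. Let $f,z$ be as in Lemma 4.2(i), and let $e,w,W,E$ be as in the proof of Theorem 6.1.

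Multiply the function from Lemma 4.1 by a fixed cutoff which is supported in $U$ and equals one near $\Gamma$. The product $v$ satisfies $|\Delta v|\le Ct^{s-2}$, and $|\psi-v|\le C|z|$ in $\Omega$ by (4.4). For a small fixed $\epsilon>0$, both functions $\tilde f=f\mp\epsilon\Delta v$ satisfy (4.3), and $S\tilde f=z\pm\epsilon v$. Proposition 5.1 and Lemma 2.1 give
$$W\mp\epsilon(v,e)=\int_\Omega\chi(z\pm\epsilon v)|e|\le C(E+W+H^sw).$$
Since also $|(\psi-v,e)|\le CW$, the assertion follows from (6.2). ∎

Let $\Theta\ge0$ be smooth, radial, and supported in $B_1(0)$, with $\int\Theta=1$ and $\Theta(0)>0$. Write $\Theta_\ell=\ell^{-d}\Theta(\cdot/\ell)$. For an integer $k\ge2$ and a number $R\ge2$, set $R_0=1$ and $R_j=jR$ for $1\le j<k$. The extrapolation weights
$$\sigma_j=\prod_{l\ne j}\frac{R_l}{R_l-R_j}$$
satisfy $\sum_j\sigma_jP(R_j)=P(0)$ for polynomials of degree less than $k$. As $R\to\infty$, we have $\sigma_0\to1$ and $\sigma_j\to0$ for $j\ge1$. Fix $R$ such that $\sigma_0-\sum_{j\ge1}|\sigma_j|\ge\frac12$, and define
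$$\mathcal K_\ell=\sum_j\sigma_j\Theta_{R_j\ell}.$$

**Lemma 7.2.** *If $\Gamma$ is $C^\infty$ and $\ell$ is small, then*
$$\chi\,(\mathcal K_\ell*\chi)\ge c\min\{t/\ell,1\}-C\ell^k,$$
*with constants depending on $D$ and $k$.*

*Proof.* Where $t\ge kR\ell$, the left-hand side equals one. Any other point has the form $p+\ell\tau n$, where $p\in\Gamma$, $n$ is the inner unit normal, and $|\tau|=t/\ell<kR$.

In coordinates centered at $p$, write $D$ locally as $\{y_d>\varphi_p(y')\}$, with $\varphi_p(0)=0$ and $\nabla\varphi_p(0)=0$. Then
$$A(\tau,\ell):=(\Theta_\ell*\chi)(p+\ell\tau n)=\int\Theta(y)\operatorname{sgn}\bigl(y_d+\tau-\ell^{-1}\varphi_p(\ell y')\bigr)\,dy.$$
Integrating first in $y_d$ shows that $A$ is smooth up to $\ell=0$, uniformly in $p$. The function $A(\cdot,0)$ is odd and nondecreasing, with positive derivative at zero.

The value of $\mathcal K_\ell*\chi$ at the same point is $B(\tau,\ell)=\sum_j\sigma_jA(\tau/R_j,R_j\ell)$. Extrapolation gives $|B(0,\ell)|\le C\ell^k$. The choice of $R$ gives
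$$\operatorname{sgn}(\tau)B(\tau,0)\ge\tfrac12|A(\tau,0)|\ge c|\tau| .$$
Finally, $|B(\tau,\ell)-B(\tau,0)-B(0,\ell)|\le C\ell|\tau|$. These three estimates prove the claim for small $\ell$. ∎

The post-processed control is defined by $\hat q_h=b$ on $\{x\in\Omega_0:(\mathcal K_\ell*\bar q_h)(x)>\frac{a+b}2\}$ and $\hat q_h=a$ elsewhere.

**Theorem 7.3.** *Let Assumptions 1 and 2 hold, and let $\Gamma$ be $C^\infty$. Let $\theta,\varepsilon\in(0,1)$, $H\le h^\theta$, $\delta\le h^2$, and $\alpha\le h^3$. Choose*
$$s=\lceil1/\theta\rceil,\qquad\ell=h^{\varepsilon/(d+s)},\qquad k=\lceil2(d+s)/\varepsilon\rceil .$$
*Then, for sufficiently small $h$, we have $\hat q_h=q^\dagger$ outside $\{t\le Ch^{2-\varepsilon}\}$. In particular,*
$$\|\hat q_h-q^\dagger\|_{L^1(\Omega)}\le Ch^{2-\varepsilon}.$$
*The constant also depends on $D$, $\theta$, and $\varepsilon$.*

*Proof.* Assumption 2 holds for this $s$ with a suitable $L$, and $H^s\le h$. For $x\in\Omega_0$, apply Lemma 7.1 to $\psi=\mathcal K_\ell(x-\cdot)$. With Theorem 6.2, we get
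$$|\mathcal K_\ell*(\bar q_h-q^\dagger)|\le C\ell^{-d-s}h^2|\ln h|^2=Ch^{2-\varepsilon}|\ln h|^2\qquad\text{in }\Omega_0.$$
Since $q^\dagger-\frac{a+b}2=\frac{b-a}2\chi$ and $\ell^k\le h^2$, Lemma 7.2 yields
$$\chi\Bigl(\mathcal K_\ell*\bar q_h-\frac{a+b}2\Bigr)\ge c\min\{t/\ell,1\}-Ch^{2-\varepsilon}|\ln h|^2\qquad\text{in }\Omega_0.$$
For small $h$, the right-hand side is positive unless $t\le C\ell h^{2-\varepsilon}|\ln h|^2\le Ch^{2-\varepsilon}$. Outside $\Omega_0$, both controls equal $a$. The $L^1$ bound follows from (2.3). ∎

## 8 Sharpness of the Estimates

We first show that a slightly oscillating interface admits a perturbation of the source whose potential vanishes outside a ball.

Let $B=B_1(0)$ and $y=(y',y_d)$. Fix a smooth $\vartheta(y')\in[0,1]$ which equals one for $|y'|\le\frac18$ and is supported in $\{|y'|<\frac14\}$.

**Lemma 8.1.** *There are $A_0,K_0,c>0$ with the following property. Let $0<A\le A_0$, $k\ge K_0\ln(1/A)$, and*
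$$\chi_A(y)=\operatorname{sgn}\bigl(y_d-A\vartheta(y')\sin(ky_1)\bigr).$$
*Then there is a function $p$ with $0\le p\le1$ and $\int_Bp\ge cA$ such that $\int_B\chi_Ap\,v=0$ for all harmonic polynomials $v$.*

*Proof.* The set of all $p$ with $0\le p\le1$ is convex and weak* compact in $L^\infty(B)$. The minimax theorem [16] gives
$$\sup_p\inf_v\int_Bp\,(1-\chi_Av)=\inf_v\int_B(1-\chi_Av)_+ .$$
The inner infimum on the left is $-\infty$ unless $p$ has the required orthogonality. It thus suffices to prove $\int_B(1-\chi_Av)_+\ge cA$ for every $v$. We may assume that this integral is at most $A$.

Put $M=\partial_dv(0)$. On the shell $\Sigma=B\setminus B_{1/2}(0)$, we have $\chi_A=\operatorname{sgn}y_d$. The inequality $1+|\sigma|\le2\sigma+4(1-\sigma)_+$ and the orthogonality of spherical harmonics give
$$\int_\Sigma|y_d|(1+|v|)\le2\int_\Sigma y_dv+4A=c_dM+4A$$
with $c_d>0$. For small $A_0$, it follows that $M>0$ and $\|y_dv\|_{L^1(\Sigma)}\le CM$.

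The function $y_dv$ is biharmonic. Interior estimates bound it and its gradient by $CM$ near the sphere $|y|=\frac34$. Thus $|v|\le CM$ on this sphere, and by the maximum principle also inside it. In $B_{1/2}(0)$ we obtain $|\nabla^2v|\le CM$ and $|\partial_1^jv|\le CMC_1^j\,j!$ for all $j$. We can therefore fix $r\le\min\{\frac1{12},\frac1{4C_1}\}$ such that $\partial_dv\ge M/2$ on $(-r,r)^d$.

If $d=3$, fix $y_2\in(-r,r)$. Let $v_0(y_1)=v(y',0)$, and consider the full periods of $\sin(ky_1)$ in $(-r,r)$. Call a period *resolved* if it contains both

- a point with $\sin(ky_1)\ge\frac12$ and $v_0\le-MA/8$, and
- a point with $\sin(ky_1)\le-\frac12$ and $v_0\ge MA/8$.

If $n\ge1$ periods are resolved, then $v_0$ alternates in sign at $2n$ such points. All terms of the corresponding divided difference have the same sign, so
$$\tfrac18MA\,(2r)^{1-2n}\le CMC_1^{2n-1}.$$
Hence $A\le C4^{-n}$, and $n\le\ln(1/A)$ for small $A_0$. For large $K_0$, at least half of the periods are therefore unresolved.

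Suppose that a period has no point of the first kind. Over one third of this period, we then have $v>0$ and $\chi_A=-1$ for $A/4<y_d<A/2$. The other case is symmetric. Summing over the unresolved periods, and integrating in $y_2$ if $d=3$, gives $|\{\chi_Av<0\}\cap B|\ge cA$. This proves the claim. ∎

Below, we perturb a smooth boundary by adding to a local graph a function which is bounded in $C^s$ and small in $C^1$. The resulting sets belong to $\mathcal D^s_L$ if $L$ is large enough.

**Theorem 8.2.** *Let $s\ge2$, and let $L$ and $N$ be sufficiently large. For every choice of $N$ sensors there are $D\in\mathcal D_L^s$ and $q\in Q_{\rm ad}$ such that $Sq(x_i)=Sq^\dagger(x_i)$ for all $i$ and*
$$\|q-q^\dagger\|_{L^1(\Omega_0)}\ge cN^{-s/d}(\ln N)^{-s}.$$

*Proof.* Divide a small fixed cube in $\Omega_0$ into $n^d$ equal cubes, where $2N\le n^d\le CN$. In some horizontal layer, at least half of the open cubes contain no sensor. In each of these, place a concentric ball whose radius $R\sim N^{-1/d}$ is a quarter of the side length.

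Take a translate of a fixed smooth convex set whose flat bottom contains the middle cross section of this layer. In each ball, replace the bottom by the rescaled graph from Lemma 8.1, with
$$k=K_0s\ln N,\qquad A=R^{s-1}k^{-s}.$$
For large $N$ we have $\ln(1/A)\le s\ln N$, so the lemma applies. The perturbation has $C^s$ norm at most $CAR^{1-s}k^s=C$, and its $C^1$ norm tends to zero. This defines $D\in\mathcal D_L^s$.

Set $q=q^\dagger-(b-a)\chi p$ in each ball, with $p$ rescaled, and $q=q^\dagger$ elsewhere. Then $q\in Q_{\rm ad}$. On each closed ball, $G(x_i,\cdot)$ is a uniform limit of harmonic polynomials, so the measurements agree. There are at least $cR^{1-d}$ balls, and hence
$$\|q-q^\dagger\|_{L^1(\Omega_0)}\ge cR^{1-d}R^dA=c(R/k)^s .$$
∎

For exact data and $\alpha=0$, this $q$ solves (1.1). Thus no fixed placement of sensors improves the exponent $s/d$ for all solutions and all $D\in\mathcal D^s_L$. If the interface is known approximately, a better rate is possible, and it is optimal among all methods.

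**Theorem 8.3.** *Let $D_0\Subset\Omega_0$ be a nonempty open set with $C^\infty$ boundary. Let $s\ge2$, and let $L$ and $N$ be sufficiently large. Denote by $\mathcal D(N)$ the class of all $D\in\mathcal D^s_L$ whose boundary lies within distance $N^{-1/(d-1)}$ of $\partial D_0$.*

*(i) There is a set of at most $N$ sensors such that, for all $D\in\mathcal D(N)$ and all $q\in Q_{\rm ad}$ matching the exact data,*
$$\|q-q^\dagger\|_{L^1(\Omega_1)}\le CN^{-s/(d-1)}.$$

*(ii) For every continuous map $\Lambda\colon L^1(\Omega)\to\mathbb R^N$ there are $D,D'\in\mathcal D(N)$ with $\Lambda(\mathbf 1_D)=\Lambda(\mathbf 1_{D'})$ and $|D\triangle D'|\ge cN^{-s/(d-1)}$.*

*Proof.* (i) Let $H=C_0N^{-1/(d-1)}$ with $C_0\ge1$, and let $\rho_0$ be the function $\rho$ for $D_0$ and $\gamma=\frac34$. Cover $\Omega_0$ with bounded overlap by balls with centers $x_i\in\Omega_0$ and radii $\rho_0(x_i)/8$. By (2.3) and $3d/4>1$, their number is at most
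$$C\int_{\Omega_1}\rho_0^{-d}\le CH^{1-d},$$
which is at most $N$ for large $C_0$. For $D\in\mathcal D(N)$ we have $\rho_0\le2\rho$, so the centers satisfy (5.1). Theorem 6.1 applies.

(ii) We use the parametrization from [9]. On a local graph of $\partial D_0$, place $2N$ disjoint nonnegative bumps of width $\ell\sim N^{-1/(d-1)}$ and height $\ell^s$.

For $y$ in the unit sphere of $\mathbb R^{N+1}$, divide $[0,2N]$ into consecutive intervals of lengths $2Ny_j^2$, and let $\sigma_y=\operatorname{sgn}y_j$ on the $j$th interval. The numbers $c_l(y)=\int_{l-1}^l\sigma_y$ are odd and continuous in $y$ and lie in $[-1,1]$. At least $N$ of them have modulus one.

Adding the bumps with these coefficients defines $D_y\in\mathcal D(N)$, and
$$|D_y\triangle D_{-y}|\ge cN\ell^{s+d-1}\ge c\ell^s .$$
By the Borsuk–Ulam theorem, $\Lambda(\mathbf 1_{D_y})=\Lambda(\mathbf 1_{D_{-y}})$ for some $y$. ∎

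**Remark 8.4.** Without control bounds and for $\alpha>0$, the solution of (1.1) or (3.1) depends linearly on $\xi$. Take $N+2$ concentric balls, with radii in a fixed interval, which bound $N+1$ shells of equal volume at least $c/N$. Let $q_0,\dots,q_{N+1}$ be their sources. Some nontrivial combination $f=\sum_jc_j(q_j-q_{j-1})$ satisfies $Sf(x_i)=0$ for all $i$. If a linear method recovers every $q_j$ with $L^1(\Omega_0)$ error at most $\epsilon$, then
$$\frac cN\sum_j|c_j|\le\|f\|_{L^1(\Omega_0)}\le2\epsilon\sum_j|c_j| .$$
Hence $\epsilon\ge c/(2N)$.

**Remark 8.5.** The exponent $\frac12$ in (6.1) cannot be increased. Let $D$ be a ball, and exchange the values $a$ and $b$ on two shells adjacent to $\Gamma$ which have equal volume and width of order $\tau$. The difference $e$ is radial with mean zero. Thus $Se$ vanishes outside the outer shell, is constant inside the inner one, and has gradient $\mathcal O(\tau)$ in between. Consequently $\|Se\|_N\le C\tau^2$ for every set of sensors, while $\|e\|_{L^1}\ge c\tau$.
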